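# The exact limit of minibatching for convex inequalities in high dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of finding a point that satisfies a family of convex, possibly nondifferentiable inequalities when $N$ of them can be evaluated in parallel. Under linear regularity, the extrapolated minibatch subgradient method of Necoara and Nedić contracts the expected squared distance to the feasible set by the factor $1-1/(\kappa\Lambda)$ per round. Here $\kappa$ is a condition number, $\Lambda=L+(1-L)/N$, and $L\in(0,1]$ measures the alignment of the subgradient steps. We prove that the $k$th power of this factor is exactly the minimax relative error after $k$ rounds, for all $k$ and $N$, provided that $\kappa L>1$ and that the dimension and the number of constraints are unrestricted. The lower bound covers every randomized algorithm that requests, in each round, values and subgradients for $N$ freely chosen pairs of a constraint and a point of the domain. Without linear regularity, we determine the exact minimax expected violation in the same model. For a prescribed number of constraints, we show that sampling without replacement attains the optimal constant in the limit of large condition number or, for the violation, of many rounds.

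## I. Introduction

Large systems of convex inequalities are commonly solved by sampling a constraint and taking a Polyak subgradient step on it [2], [3]. With $N$ processors, one can average $N$ such steps and lengthen the average. Necoara and Nedić [1] quantified the gain through a parameter $L\in(0,1]$, the largest ratio between the squared norm of the mean step and the mean squared norm of the steps. Their bounds on the number of rounds are proportional to
$$\Lambda_N(L)=L+\frac{1-L}{N}.$$
The same expression appears in [4] for exact projections.

In these analyses, $\Lambda_N(L)$ is simply the second moment of an average, and one might expect a better algorithm to improve on it. An algorithm could keep all previous cuts, use momentum or variance reduction, choose constraints adaptively, or send its processors to different points. We show that none of this improves the worst-case linear rate, even by a constant.

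*Contributions.* Let $M$ bound the subgradients, let $R$ bound the initial distance to the feasible set, and let $\kappa=cM^2$, where $c$ is the linear regularity constant. We consider all randomized algorithms with $k$ rounds of $N$ first-order queries in the domain, and we place no restriction on the dimension.

1. If $\kappa L>1$ and the number of constraints is unrestricted, the minimax expected squared distance to the feasible set equals
$$\Big(1-\frac{1}{\kappa\Lambda_N(L)}\Big)^kR^2 .$$
This is the upper bound of [1] (Theorem 1).
2. Without linear regularity, and again with any number of constraints, the minimax expected violation equals
$$MR\Big(\frac{k}{\Lambda_N(L)}+\frac1L\Big)^{-1/2}.$$
The method of [1] attains this value after a change of averaging weights (Theorem 2).
3. For $p\ge N$ equally likely constraints and $L>1/p$, the role of $L$ in $\Lambda_N$ passes to $(pL-1)/(p-1)$. Our upper and lower bounds for this case agree asymptotically (Theorem 3). We also show that the linear rate of [1] in terms of its second parameter $L_N$ is exact (Corollary 4).

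To our knowledge, exact values were previously known only for a single convex function [5], [6], where minibatching plays no role. The difficulty with many constraints is that the sampling noise must come from fixed convex functions, which an algorithm can query repeatedly in order to cancel it.

*Content.* Section II gives the oracle model and the upper bounds. Section III reduces lower bounds to a geometric question about polyhedral constraints. Section IV proves the main results and compares them with earlier work. Section V concludes.

*Notation.* Norms are Euclidean, $\Pi_Y$ is the projection onto $Y$, and $g^+=\max(g,0)$. The integers $k,N\ge1$ are fixed throughout.

## II. Problem, assumptions and preliminaries

We seek a point of
$$X^*=\{x\in Y:\ g_\omega(x)\le0\ \text{for all }\omega\in\Omega\},$$
where $\Omega$ carries a probability distribution $\pi$. An instance includes a measurable oracle that, given $\omega\in\Omega$ and $x\in Y$, returns $g_\omega(x)$ and a subgradient $d_\omega(x)$. Define
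$$\xi_\omega(x)=\frac{g_\omega^+(x)}{\|d_\omega(x)\|^2}\,d_\omega(x),\qquad G(x)=\mathsf E[g_\omega^+(x)],\qquad \Phi(x)=\mathsf E\|\xi_\omega(x)\|^2,$$
where $\omega\sim\pi$, and $\xi_\omega(x)=0$ if $g_\omega(x)\le0$. We use the following conditions from [1].

**Assumption 1.** The set $Y\subseteq\mathbb R^n$ is closed and convex. Each $g_\omega:\mathbb R^n\to\mathbb R$ is convex, and its subgradients on $Y$ have norm at most $M$. The set $X^*$ is nonempty, and a point $x_0\in Y$ with $\operatorname{dist}(x_0,X^*)\le R$ is given.

**Assumption 2.** For a given $L\in(0,1]$, we have $\|\mathsf E\,\xi_\omega(x)\|^2\le L\,\Phi(x)$ for all $x\in Y$.

**Assumption 3** (linear regularity). We have $\operatorname{dist}^2(x,X^*)\le c\,G(x)^2$ for all $x\in Y$.

A *$(k,N)$-algorithm* knows $Y,x_0,\Omega,\pi$ and all the constants. In each of $k$ rounds it submits $N$ pairs $(\omega,x)\in\Omega\times Y$ to the oracle. It then outputs a point $\hat x\in Y$. The queries and the output are arbitrary measurable functions of a random seed and of the answers from earlier rounds. Put
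$$\mathcal D=\inf\sup\ \mathsf E[\operatorname{dist}^2(\hat x,X^*)],\qquad \mathcal G=\inf\sup\ \mathsf E[G(\hat x)].$$
The infima are over $(k,N)$-algorithms. The suprema are over instances of any dimension that satisfy Assumptions 1–3 for $\mathcal D$, and Assumptions 1–2 for $\mathcal G$.

The method of [1] is one such algorithm.

> **Algorithm M-SSP.** For $t=0,\dots,k-1$, draw a fresh minibatch $(\omega^1,\dots,\omega^N)$, each entry of which has law $\pi$, and set
> $$x_{t+1}=\Pi_Y\Big[x_t-\frac{1}{\Lambda N}\sum_{i=1}^N\xi_{\omega^i}(x_t)\Big].$$

The constant $\Lambda>0$ must satisfy
$$\mathsf E\Big\|\frac1N\sum_{i=1}^N\xi_{\omega^i}(x)\Big\|^2\le\Lambda\,\Phi(x)\qquad\text{for all }x\in Y.\tag{1}$$
For independent indices, the left side equals $\Phi(x)/N+(1-1/N)\|\mathsf E\,\xi_\omega(x)\|^2$, so we may take $\Lambda=\Lambda_N(L)$. Part (b) of the next lemma is the estimate of [1], and part (a) slightly refines the sublinear estimate given there.

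**Lemma 1.** Let Assumptions 1–2 and (1) hold.

(a) The point $\bar x=\big(\Lambda^{-1}\sum_{t<k}x_t+L^{-1}x_k\big)/(k/\Lambda+1/L)$ satisfies $\mathsf E[G(\bar x)]\le MR\,(k/\Lambda+1/L)^{-1/2}$.

(b) If Assumption 3 also holds and $\kappa\Lambda\ge1$, then $\mathsf E[\operatorname{dist}^2(x_k,X^*)]\le(1-1/(\kappa\Lambda))^kR^2$.

*Proof.* For $y\in X^*$, convexity gives $\langle\xi_\omega(x),x-y\rangle\ge\|\xi_\omega(x)\|^2$. Nonexpansiveness of $\Pi_Y$ and (1) then yield
$$\mathsf E[\operatorname{dist}^2(x_{t+1},X^*)\mid x_t]\le\operatorname{dist}^2(x_t,X^*)-\Phi(x_t)/\Lambda.\tag{2}$$
Averaging the convexity inequality also gives $\Phi(x)\le\sqrt{L\Phi(x)}\operatorname{dist}(x,X^*)$. Together with Jensen's inequality, this shows that
$$G(x)^2/M^2\le\Phi(x)\le L\operatorname{dist}^2(x,X^*).\tag{3}$$
Part (b) follows from (2), (3) and Assumption 3. For part (a), sum (2) and apply (3) to $x_k$ to obtain
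$$\Lambda^{-1}\sum_{t<k}\mathsf E[\Phi(x_t)]+L^{-1}\mathsf E[\Phi(x_k)]\le R^2.$$
Now use $G^2\le M^2\Phi$, the convexity of $G^2$, and Jensen's inequality. ∎

By (3), Assumptions 1–3 force $\kappa L\ge1$ unless $X^*=Y$. Our hypothesis $\kappa L>1$ therefore excludes only a boundary case.

## III. Polyhedral constraints with private directions

Replacing $g_\omega(x)$ by $MR\,g_\omega(x/R)$ and rescaling $Y$ preserves $L$ and $\kappa$. We therefore take $M=R=1$ in all lower bound proofs.

### A. Reduction to a geometric problem

A *model* consists of a finite-dimensional Euclidean space $H$, a unit vector $\theta\in H$, and nonempty finite families $A_1,\dots,A_p$ of unit vectors, called *pieces*. Each piece $a$ has a weight $\gamma_a\in(0,1]$. Set
$$h_\omega(z)=\max_{a\in A_\omega}\gamma_a\langle a,z\rangle .$$
A piece of $A_\omega$ is *active* at $z$ if it attains this maximum.

Given $D>1$ and a linear isometry $U:H\to\mathbb R^n$, define the instance
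$$Y=\{x:\|x\|\le D\},\qquad x_0=0,\qquad g_\omega(x)=h_\omega(\theta-U^Tx),\tag{4}$$
with $\pi$ uniform on $\{1,\dots,p\}$. The oracle returns the subgradient $-\gamma_aUa$, where $a$ is the first active piece in a fixed order. Since $U\theta$ is feasible, Assumption 1 holds with $M=R=1$.

A *play* is a sequence of sets of pieces $\emptyset=K_0\subseteq K_1\subseteq\dots\subseteq K_k$ such that $K_{t+1}\setminus K_t$ consists of at most $N$ pieces, each active at some point of
$$Z_t=\theta+\operatorname{span}K_t .$$
These points may differ from piece to piece. The next lemma shows that in high dimension every algorithm essentially follows a play.

**Lemma 2.** Fix a model, $D>1$ and $\delta>0$, and let $n$ be sufficiently large. For every $(k,N)$-algorithm there is an isometry $U$ such that, on the instance (4), with probability at least $1-\delta$,
$$\operatorname{dist}(\theta-U^T\hat x,Z_k)\le\delta\quad\text{for some play.}$$

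*Proof.* Let $S$ be a subspace spanned by pieces. If $a\in A_\omega$ is active nowhere on $\theta+S$, then $h_\omega-\gamma_a\langle a,\cdot\rangle$ is positive on the compact set $\{\theta-y:y\in S,\ \|y\|\le D\}$, and hence on a neighborhood of that set. There are finitely many pairs $(S,a)$. So there is $\delta_1\in(0,\delta]$ with the following property: if $\|y\|\le D$ and $\operatorname{dist}(y,S)\le\delta_1$, then every piece active at $\theta-y$ is active somewhere on $\theta+S$.

Choose $U$ uniformly at random, independently of the seed. For a fixed list $T$ of $kN$ pieces, consider the simulated run in which the $i$th query $(\omega,x)$ is answered by
$$\gamma_a\big(\langle a,\theta\rangle-\langle Ua,x\rangle\big)\quad\text{and}\quad-\gamma_aUa,$$
where $a$ is the $i$th entry of $T$. Let $S_t$ be the span of the first $tN$ entries.

Let $x$ be a query point of round $t\in\{0,\dots,k-1\}$ in this run, or the output if $t=k$. Then $x$ depends only on the seed and on the restriction of $U$ to $S_t$. Conditionally on these, for any unit vector $e\perp S_t$, the vector $Ue$ is uniform on the unit sphere of a subspace of dimension at least $n-kN$. Summing over an orthonormal basis of $S_t^\perp$ gives
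$$\mathsf E[\operatorname{dist}^2(U^Tx,S_t)]\le\frac{D^2\dim H}{n-kN}.$$
The number of lists is finite and does not depend on $n$. By Markov's inequality and a union bound, for large $n$ all these distances, in all simulated runs, are at most $\delta_1$ with probability at least $1-\delta$.

The true run coincides with the simulated run for the list of pieces that the oracle actually returns. On the event above, the choice of $\delta_1$ shows that these pieces form a play, and the output satisfies the stated bound. Averaging over $U$ gives a fixed isometry with the required property. ∎

### B. Construction of the pieces

Both of our models are built by the following procedure. Fix $\ell,\epsilon\in(0,1)$ and $p\ge1$, and put $m=kN+2$. Start from a base space containing $\theta$, and enlarge it in generations $i=0,1,\dots$.

Generation $i$ is specified by a finite set $\mathcal V_i$ of vectors, called *cores*, that lie in the space built so far and satisfy $\|v\|^2\le\ell$. For each $v\in\mathcal V_i$ and each $\omega$, we add $kN+1$ pieces to $A_\omega$. Each has the form
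$$a=v+\nu_au_a,\qquad \nu_a=\sqrt{1-\|v\|^2},\qquad\gamma_a=(1-\epsilon)^{mi+|v|}.\tag{5}$$
Here $u_a$ is a new unit vector, orthogonal to everything built before it, which we call the *private direction* of $a$. The integer $|v|$ counts the private directions along which $v$ has a nonzero coordinate. We say that $v$ *involves* these directions.

The mean of $N$ distinct pieces with a common core of squared norm $\ell$ has squared norm $\Lambda_N(\ell)$. This is the source of the factor $\Lambda_N$ in the lower bounds.

Call a set $K$ of pieces of the form (5) *closed* if their cores involve only private directions of pieces in $K$. Suppose that $K_t$ is closed and $z\in Z_t$. Then $\langle u_a,z\rangle=0$ for every $a\notin K_t$. Since $|K_t|\le kN$, every core of every generation has a piece in $A_\omega\setminus K_t$. Hence
$$h_\omega(z)\ge(1-\epsilon)^{mi+|v|}\langle v,z\rangle\qquad\text{for all }\omega,\ i\text{ and }v\in\mathcal V_i.\tag{6}$$
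Equality holds if $v$ is the core of a generation-$i$ piece of $A_\omega\setminus K_t$ that is active at $z$.

The next lemma verifies Assumption 2.

**Lemma 3.** Suppose that every piece has the form $v+\nu u$, where $\|v\|^2\le\ell$, $|\nu|\le1$, and $u$ belongs to a fixed orthonormal set $\mathcal U$. Suppose also that pieces of different constraints have different vectors $u$. Then the instance (4) satisfies Assumption 2 in each of the following cases.

(a) The projection of every $v$ onto $\operatorname{span}\mathcal U$ has norm at most $\mu$, and $L\ge\ell+(1-\ell)/p+2\mu/\sqrt p$.

(b) Every $\nu$ is nonnegative, every $v$ has nonpositive coordinates along $\mathcal U$, and $L\ge\ell+(1-\ell)/p$.

*Proof.* At any $x\in Y$ we have $\xi_\omega(x)=-r_\omega Ua_\omega$, with $r_\omega\ge0$ and $a_\omega=v_\omega+\nu_\omega u_\omega\in A_\omega$. Since $\|a_\omega\|=1$ and $\langle v_\omega,v_{\omega'}\rangle\le\ell$,
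$$\Big\|\sum_\omega r_\omega a_\omega\Big\|^2\le(1-\ell)\|r\|^2+\ell\Big(\sum_\omega r_\omega\Big)^2+2\sum_\omega r_\omega\Big\langle v_\omega,\sum_{\omega'\ne\omega}r_{\omega'}\nu_{\omega'}u_{\omega'}\Big\rangle.$$
We have $\sum_\omega r_\omega\le\sqrt p\,\|r\|$. The last term is therefore at most $2\mu\sqrt p\,\|r\|^2$ in case (a), and it is nonpositive in case (b). Divide by $p^2$ and use $\Phi(x)=\|r\|^2/p$. ∎

## IV. Exact minimax rates

In both lower bounds we construct, round by round, a vector $s$ with $s\perp K_t$ and $\langle s,\theta\rangle=1$. Such a vector satisfies $\langle s,z\rangle=1$ for all $z\in Z_t$, and so it limits the progress of the play.

### A. Complexity analysis under linear regularity

Let $0<\mu^2<\ell<1$, $\Lambda=\Lambda_N(\ell)$ and $0<q<1-\mu^2/\Lambda$. Put
$$f=\frac{\ell-\mu^2}{\Lambda-\mu^2}\in(0,1).$$
The condition on $q$ is equivalent to $\mu^2q/(1-q)<\Lambda-\mu^2$. Multiplying it by $f$ and by $N(1-f)$ gives
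$$\mu^2+f\mu^2\frac q{1-q}<\ell,\qquad N(1-f)\mu^2\frac q{1-q}<1-\ell.\tag{7}$$

We split $\theta$ into two parts. The first has squared norm $f$ and can be uncovered only one coordinate per round. The second is masked by the private directions. The choice of $f$ makes both parts shrink at the same rate.

The base space has orthonormal basis $e_0,\dots,e_k,e_*$. Set
$$\theta=\sum_{j=0}^k\theta_je_j+\sqrt{1-f}\,e_*,\qquad\theta_j=\sqrt{f(1-q)q^j}\ \ (j<k),\qquad\theta_k=\sqrt{fq^k}.$$
Thus $\sum_{i\ge j}\theta_i^2=fq^j$. For any vector $v$, write $v_j=\langle v,e_j\rangle$, and let $v^\circ$ be the component of $v$ orthogonal to $e_0,\dots,e_k$.

For $0\le j<k$, let $V_j$ be the set of vectors with $v_{j+1}=\dots=v_k=0$ and
$$\sum_{i<j}v_i^2+(1-q)v_j^2+\|v^\circ\|^2\le\mu^2,\qquad(1-q)v_j^2\le f\mu^2.\tag{8}$$
By (7), these vectors satisfy $\|v\|^2\le\mu^2+qv_j^2\le\ell$. The set $V_j$ is preserved when coordinates are moved toward zero.

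We use generations $0,\dots,k-1$. The set $\mathcal V_i$ consists of all vectors of $V_0\cup\dots\cup V_i$ that lie in the space built before generation $i$ and whose coordinates are integer multiples of $\epsilon^2$.

Finally, we add pieces that enforce linear regularity. Adjoin orthonormal directions $u_1^*,\dots,u_p^*$, which completes the space $H$. Choose a finite set $\mathcal N$ of unit vectors such that $\max_{\zeta\in\mathcal N}\langle\zeta,z\rangle\ge(1-\epsilon)\|z\|$ for all $z\in H$. For each $\zeta\in\mathcal N$, add to $A_\omega$ the two *terminal pieces*
$$v\pm\sqrt{1-\|v\|^2}\;u_\omega^*,\qquad\text{where }v=\mu\big(\zeta-\langle\zeta,u_\omega^*\rangle u_\omega^*\big),$$
each with weight $(1-\epsilon)^{mk}$. All pieces of this model have the form required in Lemma 3(a).

**Lemma 4.** For all sufficiently small $\epsilon$, the following hold.

(i) $h_\omega(z)\ge(1-\epsilon)^{mk+1}\mu\|z\|$ for all $\omega$ and all $z\in H$.

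(ii) In every play, $\|z\|^2\ge q^k$ for all $z\in Z_k$.

*Proof.* A terminal piece agrees with $\mu\zeta$ except along $u_\omega^*$, and its coordinate there is at least as large in absolute value as that of $\mu\zeta$. One of the two signs therefore gives an inner product with $z$ of at least $\mu\langle\zeta,z\rangle$. This proves (i).

For (ii), use (7) to fix $\eta>0$ such that $\bar\mu=\mu+\eta/\sqrt{1-f}$ satisfies
$$N(1-f)\bar\mu^2\frac q{1-q}\le1-\ell.\tag{9}$$
We prove by induction on $t$ that $K_t$ is a closed set of nonterminal pieces of generations below $t$, and that some $s\in\operatorname{span}\{e_*,\,u_a:a\in K_t\}$ satisfies
$$s\perp K_t,\qquad\langle s,\theta\rangle=1,\qquad\|s\|^2\le\frac{q^{-t}}{1-f}.\tag{10}$$
For $t=0$, take $s=e_*/\sqrt{1-f}$.

*Step 1: the distance.* Assume the statement for $t$, and let $z\in Z_t$. Then $z_i=\theta_i$ for $i\ge t$, and $\langle s,z^\circ\rangle=\langle s,z\rangle=1$. Hence
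$$\|z\|^2\ge fq^t+\|s\|^{-2}\ge q^t.\tag{11}$$
For $t=k$ this is (ii). It remains to carry out the induction step for $t<k$.

*Step 2: the new active pieces.* Fix $z\in Z_t$ and put
$$\phi=\max\{\langle v,z\rangle:v\in V_0\cup\dots\cup V_t\}.$$
For $t\le j<k$ we have $z_j^2/(1-q)=\sum_{i\ge j}z_i^2$. So (8) and the Cauchy–Schwarz inequality give $\langle v,z\rangle\le\mu\|z\|$ for all $v\in V_j$. The value $\mu\|z\|$ is attained by
$$v=\frac\mu{\|z\|}\Big(\sum_{i<t}z_ie_i+\frac{\theta_t}{1-q}\,e_t+z^\circ\Big).$$
This vector lies in $V_t$, because the first condition in (8) holds with equality and the second follows from (11). Thus $\phi\ge\mu\|z\|>0$. Moreover, every piece $a\notin K_t$ satisfies $\langle a,z\rangle\le\phi$. For terminal pieces this holds because $z\perp u_\omega^*$.

Take a maximizer in the definition of $\phi$. We may assume that it lies in the span of the base space and the directions $u_a$, $a\in K_t$. This span contains $z$ and has dimension at most $k+m$. Rounding the coordinates of the maximizer toward zero gives a core $v\in\mathcal V_t$ with $|v|\le kN$ and
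$$\langle v,z\rangle\ge\phi-\epsilon^2\sqrt{k+m}\,\|z\|\ge(1-\epsilon)\phi,$$
provided that $\epsilon\sqrt{k+m}\le\mu$. By (6),
$$h_\omega(z)\ge(1-\epsilon)^{m(t+1)-1}\phi\qquad\text{for all }\omega.\tag{12}$$

Now let $a\notin K_t$ be active at $z$. Terminal pieces and pieces of generations above $t$ have weight at most $(1-\epsilon)^{m(t+1)}$, so (12) excludes them. Hence the core $v$ of $a$ belongs to $V_j$ for some $j\le t$.

This core involves no private direction of a piece outside $K_t$. Otherwise, deleting that coordinate would give a core of the same generation with the same positive inner product and a larger weight, contradicting (6). It follows that $K_{t+1}$ is closed and contains only generations at most $t$.

*Step 3: the information in a new piece.* We claim that the core $v$ from Step 2 satisfies
$$|\langle v,s\rangle|\le\bar\mu\,q^{-t/2}.\tag{13}$$
Write $\hat z=z/\|z\|$. By (12) and $\gamma_a\le1$,
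$$\langle v,\hat z\rangle\ge(1-\epsilon)^{mk}\max\Big\{\mu,\ \max_{v'\in V_j}\langle v',\hat z\rangle\Big\}.\tag{14}$$

First consider any $v\in V_j$ and any unit vector $\hat z$ that satisfy (14) with $\epsilon=0$. If the second condition in (8) is tight, then $\|v^\circ\|\le\mu\sqrt{1-f}$. If it is not tight, then $v$ maximizes $\langle\cdot,\hat z\rangle$ locally, and hence globally, over the ellipsoid obtained by dropping that condition. The maximum over this ellipsoid is $\mu\Gamma$, where
$$\Gamma^2=\sum_{i<j}\hat z_i^2+\frac{\hat z_j^2}{1-q}+\|\hat z^\circ\|^2 .$$
By (14) we have $\Gamma\ge1$, and the unique maximizer satisfies $v^\circ=(\mu/\Gamma)\hat z^\circ$.

For every $\epsilon$, the vectors $v$ and $\hat z$ from Step 2 lie in a coordinate subspace that contains the base space and has dimension at most $k+m$. Padding with zeros, we regard them as vectors in $\mathbb R^{k+m}$, where the description (8) does not depend on $\epsilon$. By compactness, once $\epsilon$ is small enough, (14) implies
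$$\|v^\circ\|\le\mu\sqrt{1-f}+\eta\qquad\text{or}\qquad\|v^\circ-\lambda\hat z^\circ\|\le\eta\ \text{ for some }\lambda\in[0,\mu].$$
Indeed, a sequence of counterexamples with $\epsilon\to0$ would have a subsequence with fixed $j$ whose limit contradicts the previous paragraph.

Note that $\langle v,s\rangle=\langle v^\circ,s\rangle$. In the first case, (13) follows from (10). In the second case, $|\langle v,s\rangle|\le\mu/\|z\|+\eta\|s\|$, and (13) follows from (10) and (11).

*Step 4: the update.* Write $v_a$ for the core of $a$, and set
$$s^+=s-\sum_{a\in K_{t+1}\setminus K_t}\frac{\langle v_a,s\rangle}{\nu_a}\,u_a .$$
By Step 2, the directions $u_a$ in this sum are orthogonal to $\theta$, to $s$, to $K_t$ and to all the new cores. Hence $s^+\perp K_{t+1}$ and $\langle s^+,\theta\rangle=1$. Since $\nu_a^2\ge1-\ell$, (13) and (9) give
$$\|s^+\|^2\le q^{-t}\Big(\frac1{1-f}+\frac{N\bar\mu^2}{1-\ell}\Big)\le\frac{q^{-t-1}}{1-f}.$$
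This completes the induction. ∎

**Theorem 1.** If $\kappa L>1$, then
$$\mathcal D=\Big(1-\frac1{\kappa\Lambda_N(L)}\Big)^kR^2 .$$

*Proof.* The upper bound is Lemma 1(b). For the lower bound, let $M=R=1$, so that $c=\kappa$. Take any $p\ge1$ and any $\mu,\ell$ with $1/\kappa<\mu^2<\ell<1$. Consider the instances (4) of the model above.

By Lemma 4(i), $X^*=\{x\in Y:U^Tx=\theta\}$. Write $x\in Y$ as $Uy+w$ with $w\perp UH$. Let $w'$ be the projection of $w$ onto the ball of radius $\sqrt{D^2-1}$ centered at the origin. Then $U\theta+w'\in X^*$, and
$$\|w-w'\|\le\Big(\sqrt{D^2-\|y\|^2}-\sqrt{D^2-1}\Big)^+\le\frac{(1-\|y\|^2)^+}{2\sqrt{D^2-1}}\le\frac{\|\theta-y\|}{\sqrt{D^2-1}}.$$
Consequently,
$$\|\theta-U^Tx\|\le\operatorname{dist}(x,X^*)\le(1-D^{-2})^{-1/2}\,\|\theta-U^Tx\|.$$
Since $\mu^2>1/\kappa$, Lemma 4(i) now gives Assumption 3 when $\epsilon$ is small and $D$ is large.

By Lemmas 2 and 4(ii), every algorithm has $\operatorname{dist}(\hat x,X^*)\ge q^{k/2}-\delta$ with probability at least $1-\delta$ on one of these instances. Let $\delta\downarrow0$ and $q\uparrow1-\mu^2/\Lambda_N(\ell)$. Over the instances with the given $p,\mu,\ell$, every algorithm then satisfies
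$$\sup\ \mathsf E[\operatorname{dist}^2(\hat x,X^*)]\ge\Big(1-\frac{\mu^2}{\Lambda_N(\ell)}\Big)^k.\tag{15}$$
If $\ell<L$, Lemma 3(a) gives Assumption 2 for large $p$. It remains to let $\ell\uparrow L$ and $\mu^2\downarrow1/\kappa$. ∎

The proof forces an error arbitrarily close to $\mathcal D$ with probability arbitrarily close to one. The lower bound is therefore not caused by rare unlucky minibatches.

### B. Complexity analysis without linear regularity

Here the violation must stay constant while the distance decreases, which requires different cores. Fix $\ell\in(0,1)$, and put $\Lambda=\Lambda_N(\ell)$, $\sigma=\sqrt{1-\ell}$ and
$$\Delta=\Big(\frac k\Lambda+\frac1\ell\Big)^{-1/2},\qquad P_j=\Big(1-\frac{j\Delta^2}\Lambda\Big)^{-1},\qquad\alpha_j=\sqrt{\ell-\Delta^2P_j}\qquad(0\le j\le k).$$
These numbers are well defined because $P_j$ increases from $P_0=1$ to $P_k=\ell/\Delta^2$. For $j<k$, put $\lambda_j=\Delta P_{j+1}/\Lambda$ and $b_j=\lambda_j\sigma/N$. The sequence $b_j$ is increasing. From $\alpha_j^2+\sigma^2/N=\Lambda P_j/P_{j+1}$ we obtain
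$$\lambda_j\alpha_j^2+\sigma b_j=\Delta P_j,\qquad P_{j+1}-P_j=\lambda_j\Delta P_j=\lambda_j^2\alpha_j^2+Nb_j^2.\tag{16}$$

The base space has orthonormal basis $\theta,w_0,\dots,w_k$. For $0\le j\le k$, define
$$y_j=\theta-\sum_{i<j}\lambda_i\alpha_iw_i,\qquad Q_j=N\sum_{i<j}b_i^2 .$$
By (16), $\|y_j\|^2+Q_j=P_j$.

We use generations $0,\dots,k$, and write $b_a=b_i$ for a piece $a$ of generation $i<k$. The cores of generation $j$ are
$$v_{j,J}=\Delta\Big(y_j-\sum_{a\in J}b_au_a\Big)+\alpha_jw_j,$$
where $J$ ranges over the sets of pieces of generations below $j$ with $\sum_{a\in J}b_a^2\le Q_j$. We have $\|v_{j,J}\|^2\le\Delta^2P_j+\alpha_j^2=\ell$, and all pieces have the form required in Lemma 3(b).

**Lemma 5.** In every play, $h_\omega(z)\ge(1-\epsilon)^{m(k+1)}\Delta$ for all $\omega$ and all $z\in Z_k$.

*Proof.* We prove the following by induction on $t$. The set $K_t$ is closed, the pieces of $K_{i+1}\setminus K_i$ have generation at most $i$ for each $i<t$, and there is a vector
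$$s=y_t-\sum_{a\in K_t}\tau_au_a\quad\text{with}\quad0\le\tau_a\le b_a,\quad s\perp K_t .$$
For $t=0$, take $s=\theta$.

Assume the statement for $t$, and let $z\in Z_t$. Since $b_j$ is increasing, $\sum_{a\in K_t}b_a^2\le Q_t$. Hence $v_{t,J}$ is a core for every $J\subseteq K_t$. Choosing $J=\{a\in K_t:\langle u_a,z\rangle<0\}$ and using $z\perp w_t$, we get
$$\langle v_{t,J},z\rangle\ge\Delta\langle s,z\rangle=\Delta .$$
By (6), $h_\omega(z)\ge(1-\epsilon)^{m(t+1)}\Delta>0$. For $t=k$ this proves the lemma.

Let $t<k$, and suppose that a piece outside $K_t$, of generation $j$ and with core $v_{j,J}$, is active at $z$. The vector $z$ is orthogonal to $w_t,\dots,w_k$ and to the private directions of pieces outside $K_t$. Therefore the core $v_{\min(j,t),\,J\cap K_t}$ has the same inner product with $z$ as $v_{j,J}$. Its weight is strictly larger unless $j\le t$ and $J\subseteq K_t$, so (6) forces both of these conditions. This proves the first two assertions for $t+1$.

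For the third assertion, keep the old coefficients $\tau_a$ and set
$$s^+=y_{t+1}-\sum_{a\in K_{t+1}}\tau_au_a.$$
For any choice of the new coefficients, $s^+-s$ is orthogonal to $K_t$. For a new piece $a$ with core $v_{j,J}$, the equation $\langle s^+,a\rangle=0$ reads
$$\nu_a\tau_a=\Delta\|y_j\|^2+\Delta\sum_{a'\in J}b_{a'}\tau_{a'}-\lambda_j\alpha_j^2.\tag{17}$$
We use (17) to define $\tau_a$. By (16), its right side is at most $\Delta P_j-\lambda_j\alpha_j^2=\sigma b_j$. Since $\nu_a\ge\sigma$, we get $\tau_a\le b_a$.

To show that $\tau_a\ge0$, put $\rho_i=\alpha_i^2/(\alpha_i^2+\sigma^2/N)$. This sequence is nonincreasing and lies in $[0,1]$. By (16), $\lambda_i\alpha_i^2=\rho_i\Delta P_i$, and therefore
$$\Delta\|y_j\|^2=\Delta\Big(1+\sum_{i<j}\rho_i(P_{i+1}-P_i)\Big)\ge\rho_j\Delta P_j=\lambda_j\alpha_j^2 .$$
Thus the right side of (17) is nonnegative. ∎

**Theorem 2.** For every $L\in(0,1]$,
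$$\mathcal G=MR\Big(\frac k{\Lambda_N(L)}+\frac1L\Big)^{-1/2}.$$

*Proof.* The upper bound is Lemma 1(a). For the lower bound, let $M=R=1$. The functions $h_\omega$ are 1-Lipschitz. By Lemmas 2 and 5, every algorithm has $G(\hat x)\ge(1-\epsilon)^{m(k+1)}\Delta-\delta$ with probability at least $1-\delta$ on some instance (4). Let $\epsilon,\delta\downarrow0$. Over the instances with given $p$ and $\ell$, every algorithm then satisfies
$$\sup\ \mathsf E[G(\hat x)]\ge\Big(\frac k{\Lambda_N(\ell)}+\frac1\ell\Big)^{-1/2}.\tag{18}$$
If $\ell<L$, Lemma 3(b) gives Assumption 2 for large $p$. Now let $\ell\uparrow L$. ∎

For the uniform average of $x_0,\dots,x_k$, the bound of [1] is $MR\sqrt{\Lambda_N(L)/(k+1)}$. By Theorem 2, the best possible improvement of that bound is worth exactly $(1-L)/(NL)$ rounds.

*Remark.* Assumption 2 concerns the subgradients that the oracle returns. Theorems 1 and 2 remain true if it is required for every measurable selection of subgradients. To see this, replace each constraint $\omega$ by a continuum of constraints $(\omega,\psi)$ with weights $\psi_a\gamma_a$, where under $\pi$ the factors $\psi_a$ are independent and uniform on $[1-\delta',1]$.

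At a fixed $x$, almost every violated constraint then has a single active piece and is differentiable. Lemma 3, applied for each $\psi$, and Jensen's inequality give Assumption 2 for every selection. For small $\delta'$, the compactness step of Lemma 2 holds uniformly in $\psi$, with plays defined by the original weights, and the rest of that proof is unchanged. Positive constraint values are multiplied by factors in $[1-\delta',1]$, so the limits above are unaffected.

### C. Complexity analysis for other sampling rules

The preceding proofs let the number of constraints grow. Now fix $p\ge\max(N,2)$. Let $\mathcal D_p$ and $\mathcal G_p$ be the minimax values over instances with $p$ constraints and uniform $\pi$, with Assumption 2 as stated in Section II.

**Theorem 3.** Let $1/p<L\le1$ and $\ell_p=(pL-1)/(p-1)$. Then
$$MR\Big(\frac k{\Lambda_N(\ell_p)}+\frac1{\ell_p}\Big)^{-1/2}\le\mathcal G_p\le MR\Big(\frac k{\Lambda_N(\ell_p)}+\frac1L\Big)^{-1/2}.$$
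If moreover $\ell_p'=\ell_p-\dfrac{2\sqrt p}{(p-1)\sqrt\kappa}$ exceeds $1/\kappa$, then
$$\Big(1-\frac1{\kappa\Lambda_N(\ell_p')}\Big)^kR^2\le\mathcal D_p\le\Big(1-\frac1{\kappa\Lambda_N(\ell_p)}\Big)^kR^2.$$
Both upper bounds hold for M-SSP with each minibatch drawn uniformly without replacement.

*Proof.* For sampling without replacement and $i\ne j$,
$$\mathsf E\langle\xi_{\omega^i}(x),\xi_{\omega^j}(x)\rangle=\frac{p\|\mathsf E\,\xi_\omega(x)\|^2-\Phi(x)}{p-1}\le\ell_p\Phi(x).$$
Thus (1) holds with $\Lambda=\Lambda_N(\ell_p)$, and Lemma 1 gives the upper bounds.

The condition on $L$ in Lemma 3(b) is equivalent to $\ell\le\ell_p$. Letting $\ell\uparrow\ell_p$ in (18) gives the first lower bound. The condition on $L$ in Lemma 3(a) holds for $\ell=\ell_p-2\mu\sqrt p/(p-1)$. Using this $\ell$ in (15) and letting $\mu^2\downarrow1/\kappa$ gives the second. ∎

For fixed $p,N,L$, the ratio of the two bounds on $\mathcal G_p$ tends to one as $k\to\infty$. The ratio of the two exponential rates for $\mathcal D_p$ tends to one as $\kappa\to\infty$. In these limits, no rule for choosing or reusing constraints is better than uniform sampling without replacement.

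For dependent minibatches, [1] uses a second parameter. It is any number $L_N\in(0,1]$ such that
$$\Big\|\frac1N\sum_{i=1}^N\xi_{\omega^i}(x)\Big\|^2\le\frac{L_N}N\sum_{i=1}^N\|\xi_{\omega^i}(x)\|^2\tag{19}$$
for all $x\in Y$ and all possible minibatches. The constant and adaptive stepsizes that [1] bases on (19) both give the factor $1-1/(\kappa L_N)$.

**Corollary 4.** Let $N\ge2$ and $\kappa L_N>1$. Consider the instances that satisfy Assumptions 1 and 3 and come with a minibatch distribution that has marginals $\pi$ and satisfies (19). Over this class, the minimax expected squared distance for $(k,N)$-algorithms equals $(1-1/(\kappa L_N))^kR^2$.

*Proof.* Condition (19) implies (1) with $\Lambda=L_N$, and Assumption 2 always holds with $L=1$. Lemma 1(b) therefore gives the upper bound.

For the lower bound, let $M=R=1$. Apply (15) with $p=1$ and condition number $\kappa L_N$, and let $\ell\uparrow1$ and $\mu^2\downarrow1/(\kappa L_N)$. This gives instances $(g,Y)$ with a single constraint on which the worst-case error of every algorithm is at least $(1-1/(\kappa L_N))^k$.

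Let $\chi_1,\dots,\chi_N\in\mathbb R^2$ be unit vectors with sum zero. On the domain $Y\times\{0\}$, consider the constraints
$$\tilde g_i(x,y)=\sqrt{L_N}\,g(x)+\sqrt{1-L_N}\,\langle\chi_i,y\rangle,\qquad i=1,\dots,N,$$
and let the minibatch be a uniformly random permutation of $1,\dots,N$. Assumptions 1 and 3 hold with $c=\kappa$.

If the oracle for $g$ returns $d$, let the oracle for $\tilde g_i$ return $(\sqrt{L_N}\,d,\sqrt{1-L_N}\,\chi_i)$. At any point of the domain, the $N$ values are equal and the $N$ subgradients have equal norms. So (19) holds, because
$$\frac{L_N\|d\|^2}{L_N\|d\|^2+1-L_N}\le L_N .$$
Each query to $\tilde g_i$ can be simulated by one query to $g$, so the lower bound carries over. ∎

### D. Related work

The closest lower bound is that of Wang [5]. For a single Lipschitz convex function with an error bound, he proves that Polyak's method is exactly optimal among methods whose iterates stay in the span of the observed subgradients. For sharp functions his value is the case $L=N=1$ of Theorem 1. Our coordinates $\theta_j$, and the device of concealing a norm by lengthening its subgradients along the next coordinate, have counterparts in his construction.

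The case $L=N=1$ of Theorem 2 is the value $MR/\sqrt{k+1}$ of Drori and Teboulle [6]. An exact deterministic result under a restricted secant inequality appears in [7]. None of these papers treats sampled constraints or minibatches. The ingredients added here for that purpose are the private directions, the balanced splitting of $\theta$, and the vectors $s$ that track what several queries reveal together.

Randomly hiding a hard function from parallel algorithms goes back to Nemirovski [8]. Lemma 2 is a version of the random rotation argument used, for example, in [9].

For stochastic problems with a common minimizer, Chadha, Cheng and Duchi [10] give lower bounds under a growth condition that match up to numerical constants. For smooth losses, Woodworth and Srebro [11] determine the optimal minibatch rates up to constants, and Novoselov et al. [12] treat intermittent communication and sample reuse up to logarithmic factors. The gradient diversity of Yin et al. [13] plays a role similar to $1/L$, but their lower bound concerns minibatch SGD only. These results do not determine the minimax error under Assumption 2.

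### E. How much can minibatching help?

Let $0<\varepsilon<MR\sqrt L$. By Theorem 2, the least positive number of rounds in which any algorithm can guarantee $\mathsf E[G(\hat x)]\le\varepsilon$ is
$$\Big\lceil\Big(L+\frac{1-L}N\Big)\Big(\frac{M^2R^2}{\varepsilon^2}-\frac1L\Big)\Big\rceil .$$
Apart from rounding, the best worst-case speedup from $N$ processors is therefore $1/\Lambda_N(L)$. By Theorem 1, the same factor multiplies the best decrement per round under linear regularity. This is Amdahl's formula [14] with serial fraction $L$. In particular, when $L=1$, parallel queries give no worst-case gain to any algorithm.

## V. Conclusions

In unrestricted dimension and with an unrestricted number of constraints, the linear rate of Necoara and Nedić is exactly minimax whenever $\kappa L>1$. Their sublinear rate can be improved only by a number of rounds that does not depend on the target accuracy. For a fixed number of constraints, sampling without replacement gives the asymptotically optimal constant.

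Our hard constraints are polyhedral with very many pieces, and their dimension is finite but very large. The results do not rule out faster methods in moderate dimension, for linear or smooth constraints, or with exact projections. We also leave open the exact values of $\mathcal D_p$ and $\mathcal G_p$, and the exact minimax error when a total budget of queries may be divided unevenly among the rounds.

## References

[1] I. Necoara and A. Nedić, *Minibatch stochastic subgradient-based projection algorithms for solving convex inequalities*, arXiv:1909.11924, 2019.

[2] B. T. Polyak, *Minimization of unsmooth functionals*, USSR Comput. Math. Math. Phys. 9 (1969), 14–29.

[3] B. T. Polyak, *Random algorithms for solving convex inequalities*, in Inherently Parallel Algorithms in Feasibility and Optimization and their Applications, Elsevier, 2001.

[4] I. Necoara, P. Richtárik and A. Patrascu, *Randomized projection methods for convex feasibility problems: conditioning and convergence rates*, arXiv:1801.04873, 2018.

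[5] A. L. Wang, *Optimal subgradient methods for Lipschitz convex optimization with error bounds*, arXiv:2512.13863, 2025.

[6] Y. Drori and M. Teboulle, *An optimal variant of Kelley's cutting-plane method*, Math. Program. 160 (2016), 321–351.

[7] C. Guille-Escuret, B. Goujaud, A. Ibrahim and I. Mitliagkas, *Gradient descent is optimal under lower restricted secant inequality and upper error bound*, arXiv:2203.00342, 2022.

[8] A. Nemirovski, *On parallel complexity of nonsmooth convex optimization*, J. Complexity 10 (1994), 451–463.

[9] B. Woodworth, J. Wang, A. Smith, B. McMahan and N. Srebro, *Graph oracle models, lower bounds, and gaps for parallel stochastic optimization*, arXiv:1805.10222, 2018.

[10] K. Chadha, G. Cheng and J. C. Duchi, *Accelerated, optimal, and parallel: some results on model-based stochastic optimization*, arXiv:2101.02696, 2021.

[11] B. Woodworth and N. Srebro, *An even more optimal stochastic optimization algorithm: minibatching and interpolation learning*, arXiv:2106.02720, 2021.

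[12] K. Novoselov, Y. Dorn, D. Dvinskikh and A. Gasnikov, *The minimax complexity of federated optimization under interpolation: the role of oracle models*, arXiv:2610.38354, 2026.

[13] D. Yin, A. Pananjady, M. Lam, D. Papailiopoulos, K. Ramchandran and P. Bartlett, *Gradient diversity: a key ingredient for scalable distributed learning*, arXiv:1706.05699, 2017.

[14] G. M. Amdahl, *Validity of the single processor approach to achieving large scale computing capabilities*, AFIPS Spring Joint Computer Conference, 1967.
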